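# Error exponents of full-period congruential generators for merging finite-state Metropolis samplers

Claude

*Autonomous unpublished manuscript*

We study a Markov chain sampler driven through every cycle of a congruential generator with modulus $N$, with a random rotation of dimension of order $(\log N)^2$. The state space is finite, the update is constant on boxes (as with proposals by inversion), and common inputs can merge all starting states. Each such sampler and estimand has an index $q\in[1,2)$, and $q>1$ unless the problem reduces to a finite dimensional integral. For prime $N$ and most multipliers, the error after $n$ steps is at most $n^{-1/q+o(1)}$, which beats Monte Carlo by a power of $n$. When $q>1$, we prove a matching lower bound on the proportion of poor generators, averaged over squarefree moduli. When $q>1$ and the rotation coordinates are also seeded independently, the root mean square error is $n^{-1/q+o(1)}$ in probability. If in addition the boxes have rational corners, the error has a symmetric $q$-stable limit. For one two-state Metropolis sampler, $q$ solves $2\zeta(q)=\pi^q$, and $1/q\approx0.677$.

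congruential generator | lattice rule | Markov chain Monte Carlo | randomized quasi-Monte Carlo | stable law

Markov chain Monte Carlo (MCMC) normally consumes a tiny part of the period of a large random number generator. Owen and Tribble (1) proposed using the whole period of a small one, so that the inputs form a quasi-Monte Carlo (QMC) rule. They proved consistency on finite state spaces for completely uniformly distributed inputs, and they observed variance reductions. They left open whether the method is asymptotically better than ordinary MCMC, and they suspected that the jump at the acceptance threshold limits the gain.

We answer this question for merging finite-state samplers that use inversion. We make two changes to their algorithm: the random rotation spans about $(\log N)^2$ transitions instead of one, and each cycle of the generator gets a short warm-up. Outside a degenerate case, the exponent that governs the error is neither the Monte Carlo value $1/2$ nor the QMC value $1$. It lies strictly between them and is determined by the chain, through products of the Fourier coefficients of its update.

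*Background* defines the samplers and the index $q$. *A Full-Period Hybrid* gives the algorithm and a formula for its error. *Rate of Convergence* proves upper and lower bounds for a single congruential stream. *Limit Law* treats independently seeded streams. *Gibbs Sampler* checks the assumptions for that method, *Illustration* works out two examples, and *Conclusions* lists what remains open. First we describe earlier work.

Consistency was studied in refs. 1–4. Chen (5) obtained a better rate than Monte Carlo under strong smoothness and contraction assumptions. Refs. 6 and 7 prove the existence of good driving sequences that depend on the chain. Du *et al.* (8) note that existing theory gives no Metropolis–Hastings rates for the constructions used in practice. They prove rates for a different method, which runs many sorted chains over a fixed horizon. Ref. 9 is a recent survey. Error $O(1/n)$ is known for methods that consult the current state when choosing inputs, namely Sobol's regenerative method for dyadic transition probabilities (10) and rotor walks (11).

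Several of our tools are borrowed. The Fourier formula for rotated lattices and the averaging over multipliers are standard (12, 13). Joining matrix products by connecting words, and reducing to irreducible blocks, follow Feng (14) and Feng and Käenmäki (15). Kesten (16) and Dolgopyat and Fayad (17) derived Cauchy limits for toral translations in fixed dimension from rare resonant frequencies, and we use that viewpoint. Non-normal errors of rotated lattices are studied in ref. 18. Medians and quantiles of randomized QMC estimates are used in refs. 19 and 20.

## Background

**Samplers.** Let $\Omega$ be finite. From a fixed start $x_0$, a sampler produces $x_i=\phi(x_{i-1},u_i)$ with inputs $u_i\in[0,1)^d$.

*Definition 1 (Box sampler):* The sampler is a box sampler if there are thresholds $0=\theta_0<\dots<\theta_J=1$ such that each $\phi(x,\cdot)$ is constant on every cell $\prod_{l=1}^d(\theta_{j_l},\theta_{j_l+1})$.

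*Definition 2 (Merging):* A list of inputs merges if the state it leads to does not depend on the starting state. The sampler is merging if, for some length, the merging lists have positive volume.

Every homogeneous Metropolis–Hastings sampler on $\Omega$ with proposals by inversion is a box sampler. A home state, as in Theorem 2 of ref. 1, gives merging in one step. **All samplers below are merging box samplers.** We write $C$ and $\kappa$ for positive constants that may change from line to line but do not depend on the generator.

A list of $j$ independent uniform inputs fails to merge with probability at most $C\rho^j$, for some $\rho<1$. Hence the transition matrix $P$ converges geometrically to a unique stationary distribution $p$, written as a row vector. We estimate $\mu=pf$ for a function $f:\Omega\to\mathbb R$. Put $g=\sum_{j\ge0}P^j(f-\mu)$, so that

$$\sum_{i=1}^j(f(x_i)-\mu)=\sum_{i=1}^j\big(g(x_i)-Pg(x_{i-1})\big)+Pg(x_0)-Pg(x_j).\qquad[1]$$

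**Fourier Coefficients.** Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. Define matrices on $\mathbb C^\Omega$ by

$$(T(u)\xi)(x)=\xi(\phi(x,u)),\qquad M_k=\int e(-k\cdot u)\,T(u)\,du\quad(k\in\mathbb Z^d).$$

Then $M_0=P$, and $M_k$ annihilates constants for $k\ne0$. Because $T$ is constant on cells, $\|M_k\|\le C\omega(k)$, where $\omega(k)=\prod_l\max(1,|k_l|)^{-1}$.

Call each $k\in\mathbb Z^d$ a letter. A word $v=(k_1,\dots,k_j)$ has length $|v|=j$ and has $dj$ integer entries. We write $M(v)=M_{k_1}\cdots M_{k_j}$, and likewise for other families of matrices. Let $\mathcal W$ be the set of nonempty words whose first and last letters are nonzero, and put

$$G(w)=p\,M(w)\,g,\qquad w\in\mathcal W.$$

For the stationary chain with independent inputs $\dots,u_{-1},u_0$, let $D=g(x_0)-Pg(x_{-1})$. By merging, $D$ is a function of the inputs. Its conditional mean given the last $m$ inputs is the function

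$$D_m(u_1,\dots,u_m)=p\,T(u_1)\cdots T(u_{m-1})(T(u_m)-P)g$$

of those inputs. Since $pP=p$, the Fourier coefficients of $D_m$ are the $G(w)$ with $|w|\le m$, where $w$ is padded on the left by zero letters. Its other coefficients vanish. In particular, $\sigma^2=\sum_w|G(w)|^2=E(D^2)$ is the asymptotic variance of ordinary MCMC.

*Definition 3 (Index):* The index is $q=\inf\{r>1:\sum_{w\in\mathcal W}|G(w)|^r<\infty\}$.

*Definition 4 (Degenerate):* The problem is degenerate if $G(w)=0$ for all sufficiently long $w$, or equivalently if $D=D_m$ almost surely for some $m$.

A degenerate problem is, by Eq. **1**, a finite dimensional integration problem. Rejections usually prevent this. Suppose that one cell leaves both $x$ and $x'$ unchanged, where $p(x)p(x')>0$ and $f(x)\ne f(x')$. After any number of inputs from that cell, $D$ can equal either $f(x)-\mu$ or $f(x')-\mu$. The problem is then nondegenerate.

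## A Full-Period Hybrid

Given a large modulus $N$, put

$$L=\lceil(\log N)^2\rceil,\qquad s=dL,\qquad n=NL,\qquad m=\lceil(\log N)^{3/2}\rceil.$$

Take a unit $b$ modulo $N$, a vector $z\in\mathbb Z_N^s$, and an independent Cranley–Patterson rotation $\Delta\sim U[0,1)^s$ (21). For $y\in\mathbb Z_N$, *block $y$* is the vector $yz/N+\Delta$ modulo 1. It drives $L$ transitions.

We run through each cycle $y,by,\dots,b^{-1}y$ of multiplication by $b$ on $\mathbb Z_N$. Before each cycle we use its last block once as a warm-up and discard the resulting states. The estimate $\hat\mu$ averages $f$ over the $n$ retained states. At most $2n$ transitions are made. There are two versions.

- **Single stream.** For a unit $a$, take $z_j=a^j$ and $b=a^s$. Before rotation, the inputs within a cycle are consecutive outputs of the generator $y\mapsto ay\bmod N$. For prime $N$ and a primitive root $a$, this is the arrangement of ref. 1 with $L$ transitions treated as one, plus at most $s+1$ warm-up blocks.
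- **Independent seeds.** Take $N$ prime, $b$ a primitive root, and $z$ uniform on $\mathbb Z_N^s$. This interleaves $s$ copies of one generator with independent seeds.

As in the experiments of ref. 1, we measure the error over rotations with the generator held fixed:

$$\mathcal E=\big(E_\Delta(\hat\mu-\mu)^2\big)^{1/2}.$$

Extend $z$ and $\Delta$ to all integer indices by $z_{j+s}=bz_j$ and $\Delta_{j+s}=\Delta_j$. Let $\langle w,z\rangle_\tau$ be the inner product of the entries of $w$ with the $d|w|$ consecutive terms of $z$ that end at index $d\tau$. Define $\langle w,\Delta\rangle_\tau$ in the same way. Let $I_{\tau,w}$ be the indicator that $\langle w,z\rangle_\tau\equiv0\pmod N$, and put

$$S=\sum_{\tau=1}^L\sum_{w\in\mathcal W,\,|w|\le m}G(w)I_{\tau,w}\,e(\langle w,\Delta\rangle_\tau),\qquad V=\sum_{\tau=1}^L\sum_{w\in\mathcal W,\,|w|\le m}|G(w)|^2I_{\tau,w}.$$

**Lemma 1.** *For every $b$ and $z$, we have $\hat\mu-\mu=S/L$ outside a set of rotations of volume at most $Cn\rho^m$. Moreover, uniformly in $b$ and $z$,*

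$$\mathcal E=V^{1/2}/L+O(N^{-10}).\qquad[2]$$

*Proof:* Let $U_\tau(y)$ have components $yz_j/N+\Delta_j$ modulo 1, for $d(\tau-1)<j\le d\tau$. Then $U_\tau(b^{-1}y)=U_{\tau-L}(y)$. So the $m$ inputs that end at step $\tau$ of a retained block $y$ are $U_{\tau-m+1}(y),\dots,U_\tau(y)$. They involve distinct coordinates of $\Delta$, so they are independent and uniform.

Outside a set of volume $Cn\rho^m$, the first $m-1$ of these inputs merge for every $\tau$ and $y$. Each cycle then ends in the same state as its warm-up, so the last two terms of Eq. **1** cancel. Each remaining term equals $D_m(U_{\tau-m+1}(y),\dots,U_\tau(y))$. Expanding in a Fourier series and averaging over $y$ gives $\hat\mu-\mu=S/L$.

Since $2m<L$, different pairs $(\tau,w)$ give different characters of $\Delta$. Thus $E_\Delta(S^2)=V$. Both $\hat\mu$ and $S/L$ are bounded, and Eq. **2** follows. □

## Rate of Convergence

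We first describe the sizes of the coefficients $G(w)$.

**Lemma 2.**

*(i) We have $q<2$ and $|G(w)|\le C\rho^{|w|}$.*

*(ii) Let $q<r\le2$. Then $\sum_{|w|=j}|G(w)|^r$ decays geometrically in $j$. For any set $\mathcal K$ of nonzero letters, the sum of $|G(w)|^r$ over words containing a letter of $\mathcal K$ is at most $C\sum_{k\in\mathcal K}\omega(k)^r$.*

*(iii) We have $q=1$ if and only if the problem is degenerate.*

*(iv) Let $q>1$ and $0<r<q$. There is a finite alphabet such that, for all small $t$, at least $t^{-r}$ words $w\in\mathcal W$ over that alphabet have $|G(w)|>t$.*

*Proof:* Let $\mathcal V_1$ be the span of all $M(v)M_kg$ with $k\ne0$, where $v$ may be empty. Let $\mathcal V_0$ consist of the $\xi\in\mathcal V_1$ with $pM_kM(v)\xi=0$ for all $k\ne0$ and all $v$. Both spaces are invariant under every $M_k$. They are also invariant under the values of $T$ on cells, which lie in the span of the $M_k$. Let $A_k$ and $A(u)$ be the induced maps on $\mathcal V_1/\mathcal V_0$. For nonzero $k$ and $k'$,

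$$|G(kvk')|\le C\omega(k)\|A(v)\|\omega(k'),\qquad \|A(v)\|\le C\max_{v',v''}|G(v'vv'')|.\qquad[3]$$

Here $v''$ runs over a fixed finite set of words that end in a nonzero letter, chosen so that the $M(v'')g$ span $\mathcal V_1$. Similarly, $v'$ runs over a fixed finite set of words that begin with a nonzero letter, chosen so that the $pM(v')$ span the dual of the quotient.

Put $Z_j(r)=\sum_{|v|=j}\|A(v)\|^r$, using an operator norm. For $r>1$, Eq. **3** shows that $\sum_w|G(w)|^r$ is finite exactly when $\sum_jZ_j(r)$ is. As $Z_j(r)$ is submultiplicative in $j$, it then decays geometrically.

Constant functions in $\mathcal V_1$ lie in $\mathcal V_0$. So $A(u_1)\cdots A(u_j)$ vanishes when the inputs merge, and it is always bounded by $C$. Its Fourier coefficients are the $A(v)$. Hence $\|A(v)\|\le C\rho^{|v|}$, and $Z_j(2)\le C\rho^j$ by Parseval's identity. Also $Z_j(3/2)\le C^j$. By Hölder's inequality, $Z_j(r)$ is summable for some $r<2$. This proves (i). Part (ii) follows from Eq. **3** and $\|A(v_1kv_2)\|\le C\|A(v_1)\|\,\omega(k)\,\|A(v_2)\|$.

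Next choose a basis in which the $A_k$ are block triangular with irreducible diagonal blocks. For $r>1$, the sum $\sum_v\|A(v)\|^r$ is finite exactly when $\sum_v\|B(v)\|^r$ is finite for every diagonal block $B$. Necessity is clear. For sufficiency, each block of $A(v)$ is a sum of polynomially many (in $|v|$) terms. Each term has a bounded number of off-diagonal factors, separated by products within diagonal blocks. Geometric decay for the diagonal blocks absorbs the polynomial.

Fix a diagonal block $B$ and nonzero matrices $F_1,F_2$ of its size. The ranges of the $B(v)F_2$ span a nonzero invariant subspace, so some $F_1B(v)F_2$ is nonzero. By finite dimensionality and compactness, there are a finite set $\Gamma$ of words and $\kappa\in(0,1]$ with

$$\max_{v\in\Gamma}\|F_1B(v)F_2\|\ge\kappa\|F_1\|\|F_2\|\quad\text{for all }F_1,F_2.$$

Thus any words $v_1,\dots,v_i$ of one fixed length can be joined, by connecting words from $\Gamma$, into a word $v$ with

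$$\|B(v)\|\ge\kappa^i\prod_{l=1}^i\|B(v_l)\|.\qquad[4]$$

Each $v$ comes from at most $|\Gamma|^i$ lists $v_1,\dots,v_i$.

A degenerate problem has $q=1$, because $\sum_k\omega(k)^r<\infty$ for $r>1$. Conversely, let $q=1$. Applying Eq. **4** to words of length one gives, for $1<r\le2$ and every $i$,

$$\Big(\kappa^2|\Gamma|^{-1}\sum_k\|B_k\|^r\Big)^i\le\sum_v\|B(v)\|^r<\infty.$$

Therefore $\sum_k\|B_k\|^r\le|\Gamma|\kappa^{-2}$. Letting $r\downarrow1$ shows that $B(u)$ has an absolutely convergent Fourier series. It takes finitely many values, so it is constant almost everywhere. By merging, that constant matrix is nilpotent. This holds for every diagonal block, so all long products $A(v)$ vanish. This proves (iii).

For (iv), take $\max(1,r)<r'<q$ and a block $B$ whose series diverges for all exponents in $(1,q)$. There are arbitrarily small $t_0$ for which at least $t_0^{-r'}$ words of one common length have $\|B(v)\|\ge t_0$. Otherwise, since only $O(\log(1/t))$ lengths can give $\|B(v)\|\ge t$, the series would converge for every exponent above $r'$.

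Fix such a $t_0$, small enough that $H=t_0^{-r'}/|\Gamma|>(\kappa t_0)^{-r}$. For every $i$, Eq. **4** gives at least $H^i$ words with $\|B(v)\|\ge(\kappa t_0)^i$, all over one finite alphabet. The second inequality in Eq. **3** turns them into words of $\mathcal W$, losing only constant factors in number and size. Taking $i$ as large as the threshold $t$ permits proves (iv). □

Call $N$ *admissible* if it is squarefree and has at most $\sqrt{\log N}$ prime factors. This includes all large primes and almost all squarefree integers.

**Theorem 1.** *Drive a merging box sampler by a single stream, and fix $0<\alpha\le1/q$.*

*(i) As $N\to\infty$ through admissible values, the proportion of units $a$ with $\mathcal E>N^{-\alpha}$ is at most $N^{\alpha q-1+o(1)}$. For prime $N$, the same bound holds among primitive roots.*

*(ii) Suppose that the problem is nondegenerate. Among pairs $(N,a)$ with $N\in[X,2X]$ admissible and $a$ a unit modulo $N$, the proportion with $\mathcal E>N^{-\alpha}$ equals $X^{\alpha q-1+o(1)}$ as $X\to\infty$.*

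*Proof:* Associate with $w$ the polynomial $W$ whose coefficients are the entries of $w$, from the first nonzero entry (the constant term) to the last. Then $I_{\tau,w}=1$ exactly when $W(a)\equiv0\pmod N$.

Let $(w,N)$ be the greatest common divisor of $N$ and the entries of $w$. For $|w|\le m$, the Chinese remainder theorem bounds the number of roots of $W$ by $(dm)^{\sqrt{\log N}}(w,N)=N^{o(1)}(w,N)$. For $q<r\le2$, Lemma 2(ii) gives

$$\sum_w|G(w)|^r(w,N)\le C\sum_{N'\mid N}(N')^{1-r}=N^{o(1)}.$$

There are $N^{1-o(1)}$ units, and $N^{1-o(1)}$ primitive roots when $N$ is prime. Since $V^{r/2}\le\sum_{\tau,w}|G(w)|^rI_{\tau,w}$, averaging over either set gives

$$E(\mathcal E^r)\le N^{-1+o(1)}.\qquad[5]$$

Markov's inequality and $r\downarrow q$ prove (i) and the upper bound in (ii).

For the lower bound, we turn words with large coefficients into irreducible polynomials that have many modular roots. Fix $0<r<q$ and an integer $h$ so large that $\beta=r(\alpha-(2J+3)/h)$ is positive. Note that $\beta<1$, and put $Y=X^{1/h}$. Lemma 2 supplies $\lfloor X^\beta\rfloor$ words with bounded entries, length $O(\log X)$, and $|G(w)|>X^{-\beta/r}$. Discard the $O(\log X)$ words that have fewer than three nonzero entries. We modify the two end coefficients of each remaining polynomial.

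*Step 1: Changing the ends.* If one entry $c\ne0$ varies while the others are fixed, then integration over cells gives

$$c\,G=\sum_{j=0}^{J-1}\lambda_j\,e(-c\theta_j),\qquad[6]$$

with $\lambda_j$ independent of $c$. So the current value of $|G|$ is at most $J\max_j|\lambda_j|$.

Vinogradov's theorem (22) states that, for irrational $\theta$, the numbers $\ell\theta$ are uniformly distributed modulo 1 as $\ell$ runs over the primes. Hence some prime $\ell\in[Y^{J+2},2Y^{J+2}]$ makes the $J$ points $e(-\ell\theta_j)$ separated by a constant independent of $X$. For thresholds that differ by a rational, the separation holds for every large prime. Inverting a Vandermonde matrix gives $c_1\in\{1,\dots,J\}$ such that the right side of Eq. **6** has modulus at least $\kappa\max_j|\lambda_j|$ at $c=c_1\ell$. Replace the constant term by $c_1\ell$.

Now apply Eq. **6** to the leading coefficient. The same argument with the points $e(-\theta_j)$ gives $c_2\in\{1,\dots,J\}$ at which the right side has modulus at least $\kappa\max_j|\lambda_j|$. Dirichlet's approximation theorem gives an integer $1\le R\le CY^{J-1}$ with every $R\theta_j$ within $\kappa/(8\pi JY)$ of an integer. At least half of the lower bound therefore survives at $c=c_2+iR$ for $1\le i\le2Y$.

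Let $W_i$ be the polynomial with this leading coefficient. Its word satisfies

$$|G|\ge\kappa Y^{-2J-2}X^{-\beta/r}=\kappa YX^{-\alpha}.$$

By Eq. **2**, for large $X$, every pair with $N\in[X,2X]$ and $W_i(a)\equiv0\pmod N$ has $\mathcal E>N^{-\alpha}$.

*Step 2: Irreducibility.* The constant term of $W_i$ is at least $Y^{J+2}$. The absolute values of its other coefficients sum to at most $Y^{J+1}$. Its degree is $O(\log X)$. So all of its complex roots have modulus at least $1+\delta$, with $\delta>0$ independent of $X$.

If $W_i$ is reducible over $\mathbb Q$, it has a nonconstant integer factor whose constant term divides $c_1$. The root bound limits both the degree and the coefficients of that factor. The factor thus belongs to a fixed finite set. Each member of this set divides at most one $W_i$, because two of the $W_i$ differ by a monomial. So all but $O(1)$ of the $W_i$ are irreducible.

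*Step 3: Many roots.* There are at least $\kappa Y/\log Y$ primes in $[Y,2^{1/h}Y]$ that do not divide $R$. Modulo each of them, every nonzero residue is a root of some $W_i$. Each $W_i$ has a bounded nonzero interior coefficient, so it has only $O(\log X)$ roots. Hence, for each such prime, at least $\kappa Y/\log X$ irreducible $W_i$ have a nonzero root.

By averaging, one irreducible $W_i$, which we call $W^*$, has a nonzero root modulo each of $Y^{1-o(1)}$ of these primes. Products of $h$ distinct such primes are admissible and lie in $[X,2X]$. By the Chinese remainder theorem, they give a set of $X^{1-o(1)}$ pairs $(N,a)$ with $a$ a unit and $W^*(a)\equiv0\pmod N$.

*Step 4: Little overlap.* The interior coefficients are unchanged, bounded, and not all zero. So only boundedly many original words can give proportional polynomials $W^*$. Keep $\kappa X^\beta$ polynomials, no two proportional.

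The resultant of two of them is a nonzero integer of size $\exp(O(\log^2X))$. It has $O(\log X)$ prime factors that are at least $Y$. If the polynomials share a root modulo $N$, then $N$ divides the resultant. Their sets from Step 3 therefore share at most $(\log X)^{O(1)}$ pairs.

The union of the sets has size at least $X^{\beta+1-o(1)}-X^{2\beta+o(1)}=X^{\beta+1-o(1)}$. There are at most $4X^2$ pairs in all. Letting $r\uparrow q$ and $h\to\infty$ completes the proof. □

Since $q<2$ and $n=N^{1+o(1)}$, most generators beat Monte Carlo by a power of $n$. No search for a good multiplier is needed. By Eq. **5**, a run with a random multiplier has error above $N^{-\alpha}$ with probability at most $N^{\alpha q-1+o(1)}$. For $\alpha<1/q$, the median of a large enough fixed number of independent runs exceeds that error with probability $O(N^{-2})$. Its root mean square error is thus $O(N^{-\alpha})$.

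## Limit Law

With independent seeds, the lower bound holds with probability tending to one. We use the following observation. Let $w,w'\in\mathcal W$ have length at most $m$ and all entries below $\sqrt{N/2}$ in absolute value. Then $I_{\tau,w}$ and $I_{\tau',w'}$ have mean $1/N$, and

$$I_{\tau,w},\ I_{\tau',w'}\text{ are independent, unless }\tau=\tau'\text{ and }w'\in\mathbb Qw.\qquad[7]$$

Indeed, dependence requires the two linear forms in $z$ to be proportional modulo $N$. They then have the same support, so $\tau=\tau'$ and $|w|=|w'|$. The $2\times2$ minors of the pair $w,w'$ are divisible by $N$ and smaller than $N$ in absolute value, so they vanish.

**Theorem 2.** *For a nondegenerate problem on a merging box sampler with independent seeds, $\log\mathcal E/\log n\to-1/q$ in probability. However, averaging over both seeds and rotation gives $nE(\hat\mu-\mu)^2\to\sigma^2$.*

*Proof:* We have $E(I_{\tau,w})=(w,N)/N$. So Eq. **5** holds again, and it gives the upper bound on $\mathcal E$. By Lemma 2(ii), also $E(V)=(L/N)(\sigma^2+o(1))$, which gives the second claim.

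For $\alpha>1/q$, Lemma 2(iv) gives at least $N^{1+\delta}$ words with bounded entries and $|G(w)|>2LN^{-\alpha}$, no two of them proportional, for some $\delta>0$. Their lengths are $O(\log N)$. By Eq. **7** and Chebyshev's inequality, one of them has $I_{1,w}=1$ with probability at least $1-N^{-\delta}$. In that case $\mathcal E>N^{-\alpha}$. □

So rare seeds account for nearly all of the mean squared error. To find the limit law, we group each word with its multiples. Let $\mathcal P$ be the set of words in $\mathcal W$ whose entries have greatest common divisor 1. For $w\in\mathcal P$, define the real function

$$\gamma_w(\theta)=\sum_{c\in\mathbb Z\setminus\{0\}}G(cw)e(c\theta),\qquad\theta\in[0,1).$$

It has mean zero, and for $1<r\le2$,

$$\|\gamma_w\|_r^r\le\|\gamma_w\|_2^r\le\sum_{c\ne0}|G(cw)|^r.\qquad[8]$$

Let $\Pi$ be half the sum over $\mathcal P$ of the laws of $\gamma_w(\theta)$ for uniform $\theta$, restricted to $\mathbb R\setminus\{0\}$. The factor of one half accounts for $w$ and $-w$. Write $\Pi_\pm(t)=\Pi\{y:\pm y>t\}$ and $\bar\Pi=\Pi_++\Pi_-$.

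**Lemma 3.** *Suppose that $q>1$ and that the thresholds are rational. As $t\downarrow0$, the function $\bar\Pi(t)$ is regularly varying with index $-q$, and $\Pi_+(t)\sim\Pi_-(t)$.*

*Proof:* We first show that

$$\bar\Pi(t)=t^{-q+o(1)}.\qquad[9]$$

By Eq. **8**, $\int|y|^rd\Pi<\infty$ for $q<r\le2$, which gives the upper bound. For $r_1<q$, Lemma 2(iv) gives at least $\kappa t^{-r_1}$ words of $\mathcal P$ with $\|\gamma_w\|_1>2t$. Hence, for $0<\delta<1$,

$$\kappa t^{1-r_1}\le\int_{|y|>t}|y|\,d\Pi\le t^{1-\delta}\bar\Pi(t)+Ct^{-(1-\delta)(r-1)}.$$

Because $q>1$, the last term is negligible when $r_1$ and $r$ are close enough to $q$. Eq. **9** follows.

We sharpen this by an exact scaling symmetry. Let $Q$ be a common denominator of the thresholds. Let $\ell$ be a prime for which $R=\ell$ or $R=-\ell$ satisfies $R\equiv1\pmod Q$. By Eq. **6**, multiplying one nonzero entry of a word by $R$ divides $G$ by $R$.

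Call $w^\circ\in\mathcal P$ a core if none of its nonzero entries is divisible by $\ell$. Each $w\in\mathcal P$ arises from a unique core by multiplying its $\nu$ nonzero entries by $R^{j_1},\dots,R^{j_\nu}$, where $\min_lj_l=0$. With $j=\sum_lj_l$, we have $\gamma_w=R^{-j}\gamma_{w^\circ}$. For $j\ge1$, the number of exponent vectors with sum $j$ is

$$c(\nu,j)=\binom{j+\nu-1}{\nu-1}-\binom{j-1}{\nu-1}.$$

Fix a small $\eta>0$. Call $w$ typical at level $t$ if

$$\nu\ge\delta\log(1/t)\quad\text{and}\quad|j/\nu-(\ell^q-1)^{-1}|\le\eta.$$

We claim that, for small $\delta$, the other words contribute $O(t^{-q+\delta'})$ to $\bar\Pi(t)$ for some $\delta'>0$. By Eq. **9**, this is $o(\bar\Pi(t))$.

Take $r_0=(1+q)/2$. Both $\sum_k\omega(k)^{r_0}$ and $\sum_i\|A_0^i\|^{r_0}$ are finite. So the sum of $|G(w)|^{r_0}$ over words with $i$ nonzero letters is at most $C^i$. By Eq. **8** and Markov's inequality, the words that fail the first condition contribute at most $Ct^{-r_0-\delta\log C}$. This is small enough when $\delta$ is small.

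For the second condition, take $r$ slightly above $q$. The weights $\ell^{-rj}$ on all nonnegative exponent vectors are proportional to a product of geometric laws with mean $(\ell^r-1)^{-1}$. The event $\min_lj_l=0$ has probability at least $1-\ell^{-r}$ under this product law. By Chernoff's bound, the second condition fails with probability at most $2\exp(-\kappa\nu)$, where $\kappa$ does not depend on $r$ near $q$. The words that pass the first condition and fail the second thus contribute at most

$$Ct^{-r+\kappa\delta}\sum_{w\in\mathcal P}\|\gamma_w\|_r^r.$$

Choosing $r<q+\kappa\delta$ proves the claim.

For typical $(\nu,j)$, the second binomial coefficient in $c(\nu,j)$ is at most $(j/(j+\nu))^{\nu-1}=o(1)$ times the first. Therefore

$$c(\nu,j\pm1)/c(\nu,j)=\ell^{\pm q}+O(\eta)+o(1).$$

For a fixed core, increasing $j$ by one divides $\gamma_w$ by $R$. Apply this to the typical words at level $t$, and apply the reverse change to those at level $t/\ell$. The two resulting inequalities, followed by $\eta\downarrow0$, give

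$$\Pi_{\pm\operatorname{sgn}R}(t/\ell)=\ell^q\,\Pi_\pm(t)+o(\bar\Pi(t)).\qquad[10]$$

Consider the set of $\lambda>0$ for which $\Pi_\pm(t/\lambda)=\lambda^q\Pi_\pm(t)+o(\bar\Pi(t))$ holds for both signs. It is a multiplicative group, and it is closed because the tails are monotone. It contains every prime $\ell\equiv1\pmod Q$, and there are infinitely many of these. So it is all of $(0,\infty)$, which gives regular variation. Comparing with Eq. **10** for a prime $\ell\equiv-1\pmod Q$ and $R=-\ell$ gives $\Pi_+\sim\Pi_-$. □

**Theorem 3.** *Consider a nondegenerate problem on a merging box sampler with rational thresholds and independent seeds. There are nonrandom numbers $c_N=n^{-1/q+o(1)}$ such that $(\hat\mu-\mu)/c_N$ converges in distribution, over seeds and rotation, to the symmetric stable law with characteristic function $\exp(-|x|^q)$. Here $1<q<2$.*

*Proof:* Choose $t_N$ with $(L/N)\bar\Pi(t_N)\to1$. Then $t_N=N^{-1/q+o(1)}$. By Lemma 1, it suffices to find the limit of $S/t_N$.

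Let $\mathcal P_N$ contain one of each pair $\pm w$ in $\mathcal P$ that has length at most $m$ and entries below $\sqrt{N/2}$ in absolute value. Put

$$\xi_{\tau,w}=I_{\tau,w}\,\gamma_w(\langle w,\Delta\rangle_\tau)/t_N,\qquad1\le\tau\le L,\quad w\in\mathcal P_N.$$

The difference $S-t_N\sum\xi_{\tau,w}$ is a Fourier series in $\Delta$. Its coefficients are bounded by $|G(w)|I_{\tau,w}$, and they vanish unless $w$ has an entry of size at least $\sqrt{N/2}$. Fix $r\in(q,2)$ with $(r+1)/2>r/q$, which is possible because $q>1$. As in Eq. **5**, Lemma 2(ii) bounds the $r$th absolute moment of the difference by

$$CL\big(N^{-1}N^{-(r-1)/2}+N^{-r}\big)=o(t_N^r).$$

So we may replace $S/t_N$ by $\sum\xi_{\tau,w}$. The same lemma shows that the omitted words, including those longer than $m$, contribute $o(1)$ to $(L/N)\int|y/t_N|^rd\Pi$.

Lemma 3 and Karamata's theorem on integrals of regularly varying functions now give, for each $\varepsilon>0$,

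$$\sum\Pr(\pm\xi_{\tau,w}>\varepsilon)\to\tfrac12\varepsilon^{-q},\qquad\sum E\big(\xi_{\tau,w}1_{|\xi_{\tau,w}|>\varepsilon}\big)\to0,$$

$$\sum E\big(\xi_{\tau,w}^21_{|\xi_{\tau,w}|\le\varepsilon}\big)\to\frac{q}{2-q}\,\varepsilon^{2-q}.\qquad[11]$$

The $\xi_{\tau,w}$ have mean zero. They are also pairwise independent. This follows from Eq. **7**, together with the fact that any two of the phases are linearly independent integer forms in $\Delta$. Thus the sum of the terms with $|\xi_{\tau,w}|\le\varepsilon$ has limiting second moment at most $q\varepsilon^{2-q}/(2-q)$.

Call the other terms large. Split $\{1,\dots,L\}$ into $K=\lfloor(\log N)^{1/4}\rfloor$ nearly equal intervals, and delete the first $m$ values of $\tau$ from each. The expected number of large terms deleted is $O(Km/L)\to0$. The remaining groups use disjoint coordinates of $(z,\Delta)$, so they are independent.

By pairwise independence, the expected number of pairs of large terms within one group is $O(K^{-2})$. The characteristic function of the sum of the large terms in a group is therefore

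$$1+\sum_{\text{group}}E\Big(\big(\exp(\sqrt{-1}\,x\xi_{\tau,w})-1\big)1_{|\xi_{\tau,w}|>\varepsilon}\Big)+O(K^{-2}),$$

and the middle sum is $O(1/K)$. By Eq. **11**, the product over groups tends to

$$\exp\Big(q\int_\varepsilon^\infty(\cos(xy)-1)\,y^{-q-1}dy\Big).$$

Letting $\varepsilon\downarrow0$ shows that $S/t_N$ has limiting characteristic function $\exp(-C_q|x|^q)$ with $C_q>0$. Take $c_N=C_q^{1/q}t_N/L$. □

The limit is continuous and symmetric. So under the assumptions of Theorem 3, the smallest and largest of $j$ independent estimates bracket $\mu$ with probability tending to $1-2^{1-j}$. For fixed $j\ge2$, this interval has width $n^{-1/q+o(1)}$ in probability, and it can be computed without knowing $q$.

## Gibbs Sampler

Let $p$ be strictly positive on a finite product space, and sample the full conditional distributions by inversion. The random scan is a box sampler, and so is the deterministic scan when a sweep counts as one transition. An input close to zero sets the updated component to its first value, whatever the other components are. Both scans are therefore merging. Their thresholds are rational if $p$ and the selection probabilities are.

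For the random scan, one cell holds fixed every state whose $j$th component has its first value. If $f$ is nonconstant on that set for some $j$, the problem is nondegenerate. Thus $q>1$ can occur without any rejection step.

## Illustration

Let $\Omega=\{0,\dots,K-1\}$. Let $p$ be proportional to 2 on a subset $\Omega_1$ and to 1 elsewhere, and let $f$ be the indicator of $\Omega_1$. The independence sampler with input $(u,u')$ proposes $\lfloor Ku\rfloor$ and uses $u'$ for acceptance. It merges whenever $u'\le1/2$.

Put $\chi(u,u')=f(\lfloor Ku\rfloor)$ and $\psi=(1-\chi)1_{u'>1/2}$. Then $T(u,u')f=\chi+\psi f$. Writing hats for Fourier coefficients, we obtain

$$G(k_1,\dots,k_j)=\frac{\hat\chi(k_1)+\mu\hat\psi(k_1)}{1-\hat\psi(0)}\prod_{l=2}^j\hat\psi(k_l).\qquad[12]$$

Our first example has $K=2$ and $p=(1/3,2/3)$. Here $\psi$ is the indicator of a square of side $1/2$, so

$$\sum_k|\hat\psi(k)|^r=\big(2^{-r}+2\pi^{-r}(1-2^{-r})\zeta(r)\big)^2,$$

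where $\zeta$ is the Riemann zeta function. By Eq. **12**, the series in Definition 3 converges exactly when this quantity is below 1. Hence

$$2\zeta(q)=\pi^q,\qquad q\approx1.476,\qquad1/q\approx0.677.$$

Theorems 1–3 all apply to this sampler.

Our second example shows that no choice of generator gives a single exponent above $1/2$ for all samplers.

**Theorem 4.** *For every $\varepsilon>0$, there are a finite merging independence sampler and an estimand for which the full-period hybrid has $\mathcal E\ge N^{-1/2-\varepsilon}$ for all large $N$ and all $b$ and $z$. In particular, this holds for every single-stream multiplier.*

*Proof:* Let $K\ge5$ be prime, and let $\Omega_1$ be the set of nonzero quadratic residues. Quadratic Gauss sums have modulus $\sqrt K$. So for $0<|c|<K/2$,

$$|\hat\chi(c,0)|\ge\frac{\sqrt K-1}{2}\cdot\frac{|\sin(\pi c/K)|}{\pi|c|}\ge\frac1{6\sqrt K}.$$

For these $c$ we have $\hat\psi(c,0)=-\hat\chi(c,0)/2$, and also $\hat\psi(0)\ge1/4$. By Eq. **12**, every $w\in\mathcal W$ made of letters $(c,0)$ with $|c|<K/2$ has $|G(w)|\ge(12\sqrt K)^{-|w|}$.

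Let $j=1+\lfloor\log N/\log(K/2)\rfloor$. More than $N$ words $v$ of length $j$ consist of letters $(c,0)$ with $0\le c<K/2$. Two of them have the same value of $\langle v,z\rangle_j$ modulo $N$. Their difference, with zero letters removed from its ends, is a word $w$ as above with $|w|\le j$ and some $I_{\tau,w}=1$. By Eq. **2**,

$$\mathcal E\ge(12\sqrt K)^{-j}/L-O(N^{-10}).$$

Finally, $\log(12\sqrt K)/\log(K/2)\to1/2$ as $K\to\infty$. □

## Conclusions

For merging box samplers, running through a whole congruential generator with a block rotation improves on Monte Carlo by a power of the sample size for most multipliers. In nondegenerate problems the exponent $1/q$ is strictly below 1. The proof of Lemma 2(iii) shows why: the Fourier series of a jump is not absolutely summable, and the chain's memory compounds that loss over many steps. This supports, for finite state spaces, the suspicion in ref. 1 that discontinuities limit the gain.

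Several cases remain open. For a single stream, our matching lower bound concerns the proportion of poor generators and uses composite moduli. We have not shown that most multipliers of a given prime fail to beat $n^{-1/q}$. The stable law is proved only for independent seeds and rational thresholds. Our results also do not cover the one-transition rotation used in ref. 1, samplers that do not merge, or continuous state spaces.

1. Owen, A. B. & Tribble, S. D. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 8844–8849.
2. Chentsov, N. N. (1967) *USSR Comput. Math. Math. Phys.* **7,** 218–233.
3. Tribble, S. D. & Owen, A. B. (2008) *Electron. J. Stat.* **2,** 634–660.
4. Chen, S., Dick, J. & Owen, A. B. (2011) *Ann. Stat.* **39,** 673–701.
5. Chen, S. (2011) Ph.D. thesis (Stanford Univ., Stanford, CA).
6. Dick, J., Rudolf, D. & Zhu, H. (2016) *Ann. Appl. Probab.* **26,** 3178–3205.
7. Dick, J. & Rudolf, D. (2014) *Electron. J. Probab.* **19,** no. 105.
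8. Du, J., Dick, J., Pan, Z. & Zhu, H. (2026) arXiv:2610.36431.
9. Owen, A. B. (2026) arXiv:2608.17143.
10. Sobol', I. M. (1974) *USSR Comput. Math. Math. Phys.* **14,** 36–45.
11. Holroyd, A. E. & Propp, J. (2010) *Contemp. Math.* **520,** 105–126.
12. L'Ecuyer, P. & Lemieux, C. (2000) *Manage. Sci.* **46,** 1214–1235.
13. Dick, J., Kuo, F. Y. & Sloan, I. H. (2013) *Acta Numerica* **22,** 133–288.
14. Feng, D.-J. (2009) *Israel J. Math.* **170,** 355–394.
15. Feng, D.-J. & Käenmäki, A. (2011) *Discrete Contin. Dyn. Syst.* **30,** 699–708.
16. Kesten, H. (1960) *Ann. Math.* **71,** 445–471.
17. Dolgopyat, D. & Fayad, B. (2012) arXiv:1211.4323.
18. L'Ecuyer, P., Munger, D. & Tuffin, B. (2010) *Electron. J. Stat.* **4,** 950–993.
19. Goda, T. & L'Ecuyer, P. (2022) *SIAM J. Sci. Comput.* **44,** A2765–A2788.
20. Pan, Z. (2025) arXiv:2504.19138.
21. Cranley, R. & Patterson, T. (1976) *SIAM J. Numer. Anal.* **13,** 904–914.
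22. Vinogradov, I. M. (1954) *The Method of Trigonometrical Sums in the Theory of Numbers* (Interscience, London).
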